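\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{\LARGE\bf A Sharp Order-3/2 Barrier for Shift-Invariant Polyhedral
Input Constraints in Fast-Sampled Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study basis function approximations of the infinite-horizon linear-quadratic problem for a controllable plant with independent inputs, polytopic input constraints, and no state constraints. The approximation is a quadratic program if the coefficients are confined to a polyhedron, and shifted plans remain feasible if this polyhedron is invariant under a shift by the sampling time $\delta$. We show that $N$ inequalities then leave an error of at least order $N^{-3/2}$ in the optimal cost, whatever the type and number of basis functions. The bound requires a transversal exit from a saturated arc, which occurs for almost every feasible initial state at which the constraints affect the solution. It also requires that $(N+1)\delta$ be at most a fixed fraction of the length of the arc. Constraints on Bernstein coefficients attain the order $3/2$. In contrast, invariant sets described with auxiliary variables attain every order below three.
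\end{abstract}

\section{Introduction}
In model predictive control (MPC), recursive feasibility and stability usually rest on one observation: the unused part of the current plan is feasible at the next sampling instant. Muehlebach and D'Andrea \cite{MDacc,MDnotes} apply it over an infinite horizon by expanding the trajectories in $s$ basis functions whose span is invariant under time shifts. In \cite{MDnotes}, the coefficients range over nested closed convex sets that imply the pointwise constraints. This gives decreasing upper bounds $J_s$ on the optimal cost $J_\infty$, which are complemented by increasing lower bounds $\tilde J_s$. No rate is given there. Since the exact constraints are semi-infinite, the later report \cite{MDlater} discusses polyhedral and sum-of-squares approximations. A polyhedron has the advantage of leading to a quadratic program, but it has to be shift invariant itself if shifted plans are to remain feasible.

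This article determines the price of imposing both requirements on input-constrained problems. If the optimal input leaves a saturated arc transversally and the sampling is fast, an invariant polyhedron with $N$ inequalities forces $J_s-J_\infty$, and hence $J_s-\tilde J_s$, to be at least of order $N^{-3/2}$. This holds even if the basis is arbitrarily large and tailored to the initial state. An explicit family within the framework of \cite{MDnotes} attains this order. We also show that auxiliary variables, on which the shift need not act affinely, almost double the order while using the same basis.

The closest earlier results concern positive systems. The correspondence between invariant polyhedra and nonnegative matrices is classical \cite{BF,BM}, and it yields lower bounds on the size of exact representations \cite{OC}. Aldous and Shepp \cite{AS} proved that the absorption time of a continuous-time Markov chain with $N$ transient states has relative standard deviation at least $N^{-1/2}$; Telek \cite{Telek} treated discrete time. Their results suggest the time scale $N^{-1/2}$ that underlies our bound. They do not apply directly, because the slack of a constraint is not concentrated near one time and is only known approximately. Our main tool, Prop.~\ref{Prop:Edge}, is a local inequality that tolerates such errors. The matching construction uses Bernstein polynomials in a decaying exponential, as in phase-type approximation \cite{Horvath}, together with the familiar device of constraining Bernstein coefficients \cite{Cichella}. The construction with auxiliary variables relies on the extended formulations of \cite{BFMP}.

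\section{Problem Formulation}
We consider the problem
\begin{equation}\label{eq:Jinf}
\begin{split}
J_\infty:=\min~&J(x,u):=\tfrac12\|x\|_2^2+\tfrac12\|u\|_2^2\\
\text{s.t.}~&\dot x=Ax+Bu,\quad x(0)=x_0,\quad u(t)\in\cU\quad\forall t\geq0,
\end{split}
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, and $\|\cdot\|_2$ is the $L^2$-norm on $[0,\infty)$. A pair with finite cost that satisfies the constraints is called admissible. Throughout, $(A,B)$ is controllable, $B$ has rank $m$, the set
\[
\cU=\{v\in\R^m: c_j\T v\leq1,\ j=1,\dots,r\}
\]
is a bounded polytope with $r$ facets, and $J_\infty$ is finite. The unique minimizer is denoted by $(x^*,u^*)$.

Let $P\succ0$ solve $A\T P+PA-PBB\T P+I=0$. The unconstrained regulator has the gain $K:=-B\T P$, and we put $A_K:=A+BK$. We fix $\alpha>0$ such that all eigenvalues of $A_K$ have real part less than $-2\alpha$. As recalled in Prop.~\ref{Prop:Structure}, there is a costate $p$ with
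\begin{equation}\label{eq:PMP}
\dot p=-A\T p-x^*,\qquad u^*=\operatorname{proj}_{\cU}(-B\T p).
\end{equation}
The multiplier $w:=-B\T p-u^*$ is an outer normal of $\cU$ at $u^*$.

For the lower bound we assume a \emph{transversal exit from a saturated arc of length $T$}. This means that there are $c\in\{c_1,\dots,c_r\}$, $\kappa>0$, and times $0\leq t_0<t_1=t_0+T$ such that
\begin{itemize}
\item[E1)] $w(t)\T(u^*(t)-v)\geq\kappa(t_1-t)(1-c\T v)$ for all $v\in\cU$ and $t\in[t_0,t_1]$,
\item[E2)] $1-c\T u^*(t)\geq\kappa(t-t_1)$ for all $t\geq t_1$ close to $t_1$.
\end{itemize}
Setting $v=u^*(t)$ in E1) shows that $c\T u^*=1$ on $[t_0,t_1]$. Thus the multiplier of this constraint grows at least linearly to the left of $t_1$, and its slack does so to the right.

\subsection{Resulting optimization problems}
Following \cite{MDnotes}, let $\tau=(\tau_1,\dots,\tau_s)\T$ be basis functions such that
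\begin{itemize}
\item[A1)] $\tau_1,\dots,\tau_s$ are linearly independent,
\item[A2)] $\dot\tau=M\tau$ for a Hurwitz matrix $M$.
\end{itemize}
With $\tilde x(t,\eta_x):=(I_n\otimes\tau(t))\T\eta_x$ and $\tilde u(t,\eta_u):=(I_m\otimes\tau(t))\T\eta_u$, the upper approximation is
\begin{equation}\label{eq:Js}
J_s:=\inf\big\{J(\tilde x,\tilde u):\ \dot{\tilde x}=A\tilde x+B\tilde u,\ \tilde x(0)=x_0,\ \eta_u\in\cU^s\big\}.
\end{equation}
The Galerkin condition used in \cite{MDnotes} is equivalent to this differential equation, since by A2) the residual lies in the span of the basis. The sets $\cU^s$ are subject there to the following assumptions:
\begin{itemize}
\item[B0)] $\cU^s$ is closed and convex.
\item[B1)] Every input generated by $\cU^s$ is also generated by $\cU^{s+1}$.
\item[B2)] Every input generated by $\cU^s$ takes values in $\cU$ at all times.
\end{itemize}
The shift $S_\delta:=I_m\otimes e^{M\T\delta}$ satisfies $\tilde u(t,S_\delta\eta_u)=\tilde u(t+\delta,\eta_u)$. The two requirements that we investigate are:
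\begin{itemize}
\item[B3)] $S_\delta\,\cU^s\subset\cU^s$, where $\delta>0$ is the sampling time.
\item[B4)] $\cU^s$ is defined by $N$ linear inequalities and any number of linear equations in $\eta_u$.
\end{itemize}
Assumption B3) keeps the shifted plan feasible. It is automatic for the largest set allowed by B2), but not for its subsets. Assumption B4) makes \eqref{eq:Js} a quadratic program with $N$ inequalities.

The lower bound will be proved for a wider class. An \emph{affine scheme} with $N$ inequalities and sampling time $\delta$ consists of a nonempty finite dimensional polyhedron $\cF$ defined by $N$ inequalities and any number of equations, affine maps $\tilde u(t,\cdot):\cF\to\cU$ for $t\geq0$, and an affine map $S:\cF\to\cF$ such that
\[
\tilde u(t,S\eta)=\tilde u(t+\delta,\eta)\qquad\forall t\geq0,\ \eta\in\cF.
\]
A nonempty set $\cU^s$ satisfying B2)--B4) is an example. The definition also covers joint constraints on $(\eta_x,\eta_u)$ that are invariant only along the dynamics, piecewise constant inputs, and auxiliary variables that are shifted by an affine rule.

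\section{Main results}
Our aim is to prove the following theorem, under the standing assumptions on \eqref{eq:Jinf}.

\begin{theorem}\label{Thm:Main}
1) Let E1) and E2) hold and let $0<\theta<1$. There is $\gamma>0$, depending only on the problem, the arc, and $\theta$, such that
\[
J_s-J_\infty\geq\gamma\,(N+1)^{-3/2}
\]
for every $s$, every basis satisfying A1) and A2), and every set $\cU^s$ satisfying B2)--B4) with $(N+1)\delta\leq\theta T$. Assumptions E1) and E2) hold, with some $T>0$, for almost every $x_0$ such that $J_\infty$ is finite and the input of the unconstrained regulator leaves $\cU$.

2) For the basis $e^{-\alpha t},\dots,e^{-s\alpha t}$ there are sets $\cU^s$, independent of $x_0$, that satisfy B0)--B4) with $N=rs$ and every $\delta>0$, and for which $J_s-J_\infty=O(N^{-3/2})$ as $s\to\infty$.

3) Let $0<\varepsilon<1$. For the same basis and all large $s$ there are sets $\cU^s$, independent of $x_0$, that satisfy B0)--B3) for every $\delta>0$, are projections of polyhedra with $O(s^{1+\varepsilon})$ inequalities, and give $J_s-J_\infty=O(s^{-3+\varepsilon})$.
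\end{theorem}

In particular, under E1) and E2), the best order for polyhedra that are invariant under all shifts is exactly $3/2$. Part 1) follows from Props.~\ref{Prop:Generic} and \ref{Prop:Lower}, part 2) from Prop.~\ref{Prop:Bernstein}, and part 3) from Props.~\ref{Prop:Lift} and \ref{Prop:LiftRate}. Below, $C$ and the constants in $O(\cdot)$ may depend on the problem, the arc, $\alpha$, $\theta$, and $\varepsilon$. They do not depend on $s$, $N$, $\delta$, the scheme, or the small parameter $h$.

We first collect the properties of the minimizer that will be needed.

\begin{proposition}\label{Prop:Structure}
There are a costate $p$ satisfying \eqref{eq:PMP} and finitely many breakpoints, the first being $0$ and the last $T_*$, with the following properties.

(i) For $t\geq T_*$ we have $p=Px^*$, $w=0$, and $u^*=Kx^*\in\frac12\cU$.

(ii) The functions $u^*$ and $w$ are Lipschitz, and smooth on each closed interval between consecutive breakpoints. Moreover,
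\begin{equation}\label{eq:compl}
0\leq w(t)\T(u^*(t)-u^*(t'))\leq|w(t)-w(t')|\,|u^*(t)-u^*(t')|,
\end{equation}
and the middle term vanishes if no breakpoint lies strictly between $t$ and $t'$.

(iii) Every admissible pair satisfies
\begin{equation}\label{eq:gap}
J(x,u)-J_\infty=\tfrac12\|x-x^*\|_2^2+\tfrac12\|u-u^*\|_2^2+\int_0^\infty w\T(u^*-u)\dd t,
\end{equation}
where the integrand is nonnegative.
\end{proposition}
\begin{proof}
As $x^*$ and $\dot x^*$ are square integrable, $x^*(t)\to0$. Choose $T_*>0$ such that $x^*(T_*)$ lies in an open set of states from which the unconstrained regulator keeps its input in $\frac12\cU$. The minimizer follows this regulator after $T_*$. On $[0,T_*]$ it is a local minimizer of the problem with free endpoint and terminal cost $\frac12x\T Px$. The first-order conditions of that problem, continued by $p=Px^*$, give \eqref{eq:PMP} and (i). Lipschitz continuity follows from \eqref{eq:PMP}.

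For a face $F$ of $\cU$ with normal cone $\mathcal N_F$, the projection onto $\cU$ is affine on $F+\mathcal N_F$. Hence $(x^*,p)$ solves a differential equation whose right-hand side is continuous, and affine on each cell $\{(x,p):-B\T p\in F+\mathcal N_F\}$ of a finite polyhedral subdivision. Such equations have no Zeno behavior \cite{TC}: for each solution, a compact time interval splits into finitely many closed subintervals, on each of which the solution stays in one cell. This defines the breakpoints. On one subinterval the solution is smooth, $u^*\in F$, and $w\in\mathcal N_F$, so the middle term of \eqref{eq:compl} vanishes. The two inequalities in \eqref{eq:compl} follow from the normality of $w(t)$ and $w(t')$, respectively.

Finally,
\[
\frac{\mathrm d}{\mathrm dt}\,p\T(x-x^*)=-(x^*)\T(x-x^*)+p\T B(u-u^*),
\]
and the left-hand side integrates to zero. Expanding $J$ about $(x^*,u^*)$ yields \eqref{eq:gap}.
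\end{proof}

The next result shows that the hypothesis of the lower bound is generic.

\begin{proposition}\label{Prop:Generic}
Assumptions E1) and E2) hold for almost every $x_0$ such that $J_\infty$ is finite and the input of the unconstrained regulator leaves $\cU$.
\end{proposition}
\begin{proof}
On any interval $[t,\infty)$ where $w=0$, the pair $(x^*,p)$ solves the linear Hamiltonian system, so $p=Px^*$ and $u^*=Kx^*$ there. Hence $w$ does not vanish identically. Let $t_1:=\sup\{t:w(t)\neq0\}>0$ and $\xi:=x^*(t_1)$. Then $p(t_1)=P\xi$, and $K\xi$ lies on the boundary of $\cU$.

Let $\Sigma$ be the set of all $\xi$ that solve one of the systems
\[
c_i\T K\xi=c_j\T K\xi=1\quad(i\neq j),\qquad\text{or}\qquad c_j\T K\xi=1,\quad c_j\T KA_K\xi=0.
\]
Since $K$ has rank $m$ and $A_K$ is invertible, each system is inconsistent or has rank two. The state $x_0$ is recovered by running the piecewise affine equation for $(x^*,p)$ backwards from $(\xi,P\xi)$, so it is a locally Lipschitz function of $(\xi,t_1)$. The set $\Sigma\times[0,\infty)$ has dimension at most $n-1$. Its image is therefore a null set, and we may assume $\xi\notin\Sigma$.

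In this case exactly one constraint $c$ is active at $K\xi$. The $C^1$ function $g:=-c\T B\T p$ satisfies $g(t_1)=1$ and $\dot g(t_1)=c\T KA_K\xi\neq0$. The derivative is negative because $g\leq1$ after $t_1$. Near $t_1$ we have $w=(g-1)_+\,c/|c|^2$ and $1-c\T u^*=(1-g)_+$, which gives E1) and E2).
\end{proof}

We turn to the lower bound. Farkas' lemma will show that the samples of a constraint slack are generated by a nonnegative matrix. Such sequences are described by the next proposition. Its proof uses the classical last-exit decomposition and the Poisson representation of loops, see \cite[Ch.~9]{LL}.

\begin{proposition}\label{Prop:Loops}
Let $Q\in\R^{L\times L}$ and $a,b\in\R^L$ have nonnegative entries, and let $\sum_{k\geq0}a\T Q^kb<\infty$. The measure with mass $a\T Q^kb$ at $k$ is a finite nonnegative combination of laws of random variables $d+\sum_{j\geq1}jZ_j$. Here $d\in\{0,\dots,L-1\}$, and the $Z_j$ are independent Poisson variables whose means $\pi_j$ are summable and satisfy $\sum_{j\leq k}j\pi_j\leq Lk$ for all $k$.
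\end{proposition}
\begin{proof}
Expand $a\T Q^kb$ as a sum of weights of paths with $k$ steps in $\{1,\dots,L\}$. Given a path, let $v_0$ be its first vertex and $v_{i+1}$ the vertex following its last visit to $v_i$. This produces distinct vertices $v_0,\dots,v_d$. Between the steps $v_{i-1}\to v_i$ and $v_i\to v_{i+1}$ selected in this way, the path is an arbitrary sequence of first-return loops at $v_i$ that avoid $v_0,\dots,v_{i-1}$. The same holds for its initial and final portions. If $F_i$ is the generating function of these loops, counted by length, then
\[
\sum_{k\geq0}a\T Q^kb\,\zeta^k=\sum_{(v_0,\dots,v_d)}a_{v_0}Q_{v_0v_1}\cdots Q_{v_{d-1}v_d}b_{v_d}\;\zeta^d\prod_{i=0}^d\frac1{1-F_i(\zeta)}.
\]
Consider a term with positive prefactor. Summability forces $F_i(1)<1$ for all $i$. Define $\pi_j\geq0$ by $\sum_j\pi_j\zeta^j=-\sum_i\log(1-F_i(\zeta))$. The term is then a positive multiple of $\zeta^d\exp\sum_j\pi_j(\zeta^j-1)$, which is the generating function of $d+\sum_jjZ_j$.

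Differentiation gives
\[
\sum_jj\pi_j\zeta^j=\sum_{i=0}^d\sum_{l\geq1}F_i(\zeta)^{l-1}\,\zeta F_i'(\zeta).
\]
Fix $i$, and let $\xi_1,\xi_2,\dots$ be independent variables with generating function $F_i$, the missing mass being placed at infinity. The coefficients of degree at most $k$ in the inner sum add up to
\[
\E\sum_{l\geq1}\xi_l\,\one\{\xi_1+\dots+\xi_l\leq k\}\leq k.
\]
There are at most $L$ values of $i$, which proves the claim.
\end{proof}

The following inequality is the central step. It says that such a law cannot switch on at time $T$ within a window much shorter than $L^{-1/2}$. For $h>0$ let
\[
\ell(t):=\Big(1+\frac{T-t}{h}\Big)\one\{t<T\},\qquad
\rho(t):=\frac{t-T}{h}\,e^{-(t-T)/h}\,\one\{t\geq T\}.
\]
The linear growth of $\ell$ matches the linear growth of the multiplier in E1).

\begin{proposition}\label{Prop:Edge}
Let $L\geq1$, $\Delta>0$, $Lh^2\leq\Delta^2$, and $0\leq\beta\leq T-3\Delta$. Let $Y=\beta+\sum_yyZ_y$, where $y$ ranges over $\{\delta,2\delta,\dots\}$ and the $Z_y$ are independent Poisson variables with summable means $\pi_y$. If $\sum_{y\leq a}y\pi_y\leq La$ for all $a\geq0$, then
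\begin{equation}\label{eq:edge}
\PP(Y\leq T+h)\leq\Big(12e^4+\frac{8T}{\Delta}\Big)\E\ell(Y)+12e^4\,\frac{Lh^2}{\Delta^2}\,\E\rho(Y)+e^{-T/h}.
\end{equation}
\end{proposition}
\begin{proof}
We treat small and large jumps separately. Both steps use the Poisson identity $\E[Z_y\phi(Z_y)]=\pi_y\E\phi(Z_y+1)$.

\emph{Small jumps.} Let $Y_1:=\beta'+\sum_{y\leq2h}yZ_y$ with $0\leq\beta'\leq T-2\Delta$. Put
\[
q:=\PP(Y_1\leq T+h),\qquad\Lambda:=\E\ell(Y_1),\qquad R:=\E\rho(Y_1).
\]
We claim that
\begin{equation}\label{eq:small}
q\leq12e^4\big(\Lambda+Lh^2\Delta^{-2}R\big).
\end{equation}
We may assume $q>4e^4\Lambda$. For $j=1,2$ define
\[
g_j(t):=e^{-j(t-T)_+/h},\qquad G_j:=\E g_j(Y_1),\qquad m_j:=\E[Y_1g_j(Y_1)]/G_j.
\]
Then $G_1\geq G_2\geq e^{-2}q$ and $\PP(Y_1<T)\leq\Lambda\leq\frac14e^{-2}G_2$. From the definitions of $\rho$ and $\ell$ we get $m_1-T\leq hR/G_1$ and $T-m_2\leq h\Lambda/G_2$. Consequently,
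\begin{equation}\label{eq:means}
m_1-m_2\leq e^2h(R+\Lambda)/q,\qquad m_2\geq T-h\geq T-\Delta.
\end{equation}

To bound $m_1-m_2$ from below, let $\nu$ be the measure on $[0,2h]$ with mass $\beta'$ at $0$ and mass $y\pi_y$ at each $y\leq2h$. The Poisson identity gives
\[
m_jG_j=\int\E g_j(Y_1+y)\,\nu(\mathrm dy).
\]
Write $v:=e^{-y/h}\in[e^{-2},1]$. For all $t$,
\[
v^jg_j(t)\leq g_j(t+y)\leq v^jg_j(t)+(1-v^j)\one\{t<T\}.
\]
It follows that
\begin{equation}\label{eq:tilt}
m_1\geq\int v\dd\nu,\qquad
m_2\leq\int\Big(v^2+\frac{e^{-2}}4(1-v^2)\Big)\dd\nu\leq\nu([0,2h]).
\end{equation}
The difference of the two integrands is
\[
(1-v)\Big(v-\frac{e^{-2}}4(1+v)\Big)\geq\frac{y}{3h}\cdot\frac{e^{-2}}2.
\]
By \eqref{eq:means} and \eqref{eq:tilt}, the total mass of $\nu$ is at least $T-\Delta$, whereas $\nu([0,a])\leq T-2\Delta+La$. Thus $\nu((a,\infty))\geq\Delta-La$, and integration over $0\leq a\leq\Delta/L$ yields $\int y\dd\nu\geq\Delta^2/(2L)$. Therefore
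\[
\frac{e^{-2}\Delta^2}{12Lh}\leq m_1-m_2\leq\frac{e^2h(R+\Lambda)}q.
\]
Since $Lh^2\leq\Delta^2$, this proves \eqref{eq:small}.

\emph{Large jumps.} Let $Y_2:=\sum_{y>2h}yZ_y$ and $\Pi:=\sum_{y>2h}\pi_y$. The number $Z:=\sum_{y>2h}Z_y$ is Poisson with mean $\Pi$, and $Y\leq T+h$ implies $Z\leq T/h$. If $\Pi\geq4T/h$, then
\[
\PP(Y\leq T+h)\leq e^{T/h}\,\E e^{-Z}=e^{T/h-(1-1/e)\Pi}\leq e^{-T/h},
\]
and \eqref{eq:edge} holds.

Suppose that $\Pi<4T/h$. For $y>2h$, the event $Y+y\leq T+h$ implies $\ell(Y)\geq y/(2h)$. Hence
\begin{align*}
\Delta\,\PP(Y\leq T+h,\ Y_2>\Delta)&\leq\E\big[Y_2\one\{Y\leq T+h\}\big]
=\sum_{y>2h}y\pi_y\,\PP(Y+y\leq T+h)\\
&\leq2h\Pi\,\E\ell(Y)\leq8T\,\E\ell(Y).
\end{align*}
Conditionally on a value $Y_2\leq\Delta$, the variable $Y$ has the form of $Y_1$ with $\beta'=\beta+Y_2$. Averaging \eqref{eq:small} gives
\[
\PP(Y\leq T+h,\ Y_2\leq\Delta)\leq12e^4\big(\E\ell(Y)+Lh^2\Delta^{-2}\,\E\rho(Y)\big).
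\]
The last two estimates together imply \eqref{eq:edge}.
\end{proof}

We now apply this inequality to the slack of the saturated constraint.

\begin{proposition}\label{Prop:Lower}
Let E1) and E2) hold and let $0<\theta<1$. There is $\gamma>0$ with the following property. For every affine scheme with $(N+1)\delta\leq\theta T$, every admissible pair with $u=\tilde u(\cdot,\eta)$, $\eta\in\cF$, satisfies $J(x,u)-J_\infty\geq\gamma(N+1)^{-3/2}$.
\end{proposition}
\begin{proof}
Put $L:=N+1$ and $\Delta:=(1-\theta)T/3$. Let $\sigma(\eta)\in\R^L$ consist of the $N$ slacks of $\cF$ and the constant $1$. By Farkas' lemma, an affine function that is nonnegative on $\cF$ agrees on $\cF$ with a nonnegative combination of the entries of $\sigma$. Applied to the entries of $\sigma\circ S$, this gives a nonnegative matrix $Q$ with $\sigma\circ S=Q\sigma$ on $\cF$.

Let $f(t):=1-c\T u(t_0+t)$, so that $0\leq f\leq C$. Fix $t'\in[0,\delta)$. Farkas' lemma, applied to $1-c\T\tilde u(t_0+t',\cdot)$, gives a vector $a\geq0$ with
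\[
f(t'+k\delta)=a\T\sigma(S^k\eta)=a\T Q^k\sigma(\eta),\qquad k\geq0.
\]
Consider the measure with mass $e^{-t}f(t)$ at each point $t=t'+k\delta$. By Prop.~\ref{Prop:Loops}, applied to $e^{-\delta}Q$, it is a nonnegative combination of laws as in Prop.~\ref{Prop:Edge}, with $\beta=t'+d\delta\leq L\delta\leq T-3\Delta$. We form the same combination of the inequalities \eqref{eq:edge} and integrate over $t'$. Whenever $Lh^2\leq\Delta^2$, this gives
\begin{equation}\label{eq:edgef}
e^{-2T}\int_T^{T+h}f\dd t\leq C\Big(\int_0^T\ell f\dd t+Lh^2\int_T^\infty\rho f\dd t+e^{-T/h}\Big).
\end{equation}

Let $G:=J(x,u)-J_\infty$ and $f^*(t):=1-c\T u^*(t_0+t)$. By \eqref{eq:gap} and E1),
\[
\|f-f^*\|_2\leq C\sqrt G,\qquad\int_0^T(T-t)f\dd t\leq G/\kappa.
\]
The function $f^*$ is Lipschitz and vanishes on $[0,T]$. Also $\ell(t)\leq\one\{T-h\leq t<T\}+2(T-t)_+/h$. For small $h$, Assumption E2) and the Cauchy--Schwarz inequality therefore yield
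\[
\int_T^{T+h}f\dd t\geq\frac{\kappa h^2}2-C\sqrt{hG},\qquad
\int_0^T\ell f\dd t\leq C\Big(\sqrt{hG}+\frac Gh\Big),\qquad
\int_T^\infty\rho f\dd t\leq C\big(h^2+\sqrt{hG}\big).
\]
Insert these bounds into \eqref{eq:edgef}, use $e^{-T/h}\leq Ch^4$, and divide by $h^2$. We obtain
\[
1\leq C\big(\sqrt{G/h^3}+G/h^3+Lh^2\big).
\]
Choose $h=h_0L^{-1/2}$, where the constant $h_0\in(0,\Delta]$ is so small that E2) applies and $Ch_0^2\leq\frac12$. Then $G/h^3$ is bounded below by a positive constant.
\end{proof}

For affine schemes, the restriction on the sampling time cannot be relaxed to any $\theta>1$. Take $\dot x=u$, $\cU=[-1,1]$, and $x_0=-1-T$. Then
\[
u^*(t)=\min\{1,e^{T-t}\},\qquad w(t)=(T-t)_++\tfrac12(T-t)_+^2,
\]
so E1) and E2) hold with $t_0=0$. Let $k:=\lceil T/\delta\rceil$. The inputs $\sum_{j=0}^k\eta_ju^*(t+j\delta)$ with $\eta_j\geq0$ and $\sum_j\eta_j\leq1$ form an affine scheme, because a shift multiplies the last of these functions by $e^{-\delta}$. This scheme has $k+2$ inequalities and contains the optimal input.

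Next, we show that the order $3/2$ is attained. Put $z:=e^{-\alpha t}$. The span of $e^{-\alpha t},\dots,e^{-s\alpha t}$ consists of the polynomials in $z$ of degree at most $s$ that vanish at $z=0$. With $b_{k,s}(z):=\binom skz^k(1-z)^{s-k}$, let $\cU^s$ be the set of parameters of the inputs
\begin{equation}\label{eq:Bern}
\tilde u=\sum_{k=0}^sv_kb_{k,s}(z),\qquad v_0=0,\quad v_1,\dots,v_s\in\cU.
\end{equation}

\begin{proposition}\label{Prop:Bernstein}
The sets \eqref{eq:Bern} satisfy B0)--B4) with $N=rs$ and every $\delta>0$, and $J_s-J_\infty=O(s^{-3/2})$ as $s\to\infty$.
\end{proposition}
\begin{proof}
Assumptions B0) and B4) are clear, and B2) holds because the $b_{k,s}$ are a partition of unity. Raising the degree produces the coefficients $\frac k{s+1}v_{k-1}+(1-\frac k{s+1})v_k$, and a shift by $\delta$ produces $\sum_{j\leq k}b_{j,k}(e^{-\alpha\delta})v_j$. Both are convex combinations, which gives B1) and B3).

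\emph{A feasible pair.} We have $\mathrm d/\mathrm dt=-\alpha z\,\mathrm d/\mathrm dz$ and $zb_{k,s}'=kb_{k,s}-(k+1)b_{k+1,s}$. Hence $\tilde x=\sum_k\xi_kb_{k,s}$ lies in the span of the basis and satisfies the equality constraints of \eqref{eq:Js} if
\begin{equation}\label{eq:Euler}
\xi_s=x_0,\qquad\xi_{k-1}=\xi_k+\frac{A\xi_k+Bv_k}{\alpha k}\quad(k=s,\dots,1),\qquad\xi_0=0.
\end{equation}
The coefficient $v_k$ enters $\xi_0$ through $q_k(A)B$, where $q_k$ is a polynomial of exact degree $k-1$ that does not depend on $s$. By controllability, for any $k_0\geq n$ we can therefore achieve $\xi_0=0$ by choosing $v_1,\dots,v_{k_0}$ as fixed linear functions of $\xi_{k_0}$.

Since $A_K+2\alpha I$ is Hurwitz, a quadratic Lyapunov function for it provides a norm $|\cdot|_*$ and an integer $k_0\geq n$ such that $|I+A_K/(\alpha k)|_*\leq1-2/k$ for $k>k_0$. Denote $x^*,u^*,w$, as functions of $z$, by $X,U,W$, extended by zero at $z=0$. Let $z_*:=e^{-\alpha T_*}$. On $(0,z_*]$ we have $X^{(j)}(z)=O(z^{2-j})$ and $U=KX$. Thus $X'$, $U$, and $W$ are Lipschitz on $[0,1]$.

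For large $s$, let $k_1:=\lfloor z_*s/2\rfloor$ and choose
\[
v_k:=U(k/s)\quad(k>k_1),\qquad v_k:=K\xi_k\quad(k_0<k\leq k_1).
\]
The remaining coefficients are chosen as above, so that $\xi_0=0$. The samples $X(k/s)$, $U(k/s)$ satisfy the recursion in \eqref{eq:Euler} up to $O(s^{-2})$. For $e_k:=\xi_k-X(k/s)$ we thus have $e_s=0$ and
\[
|e_{k-1}|_*\leq Cs^{-2}+|e_k|_*\cdot
\begin{cases}1+C/s,&k>k_1,\\ 1-2/k,&k_0<k\leq k_1.\end{cases}
\]
The first case gives $|e_k|_*=O(1/s)$, and hence $|e_k|_*\leq C'k/s^2$, for $k\geq k_1$. If $C'\geq C$, the second case propagates this bound down to $k_0$. Then $\xi_{k_0}=O(s^{-2})$, and so are all $\xi_k$ and $v_k$ with $k\leq k_0$. Altogether,
\begin{equation}\label{eq:coef}
|\xi_k-X(k/s)|+|v_k-U(k/s)|\leq Ck/s^2,\qquad0\leq k\leq s.
\end{equation}
Since $U(k/s)\in\frac12\cU$ for $k\leq k_1$, all $v_k$ lie in $\cU$ when $s$ is large.

\emph{Its cost.} Let $s\zeta$ be a binomial random variable with parameters $s$ and $z$. Let $d(z)$ be the distance from $z$ to the images $z_i>0$ of the breakpoints, and put
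\[
\omega(z):=\E\big[(\zeta-z)^2\one\{|\zeta-z|\geq d(z)\}\big].
\]
We have $\E(\zeta-z)^2\leq z/s$ and $\E(\zeta-z)^4\leq4z/s^2$, and Hoeffding's inequality gives $\PP(|\zeta-z|\geq d)\leq2e^{-2sd^2}$. By the Cauchy--Schwarz inequality, $\omega(z)\leq3\sqrt z\,s^{-1}e^{-sd(z)^2}$, so that
\begin{equation}\label{eq:omega}
\int_0^1\omega(z)\,\frac{\mathrm dz}z=O(s^{-3/2}).
\end{equation}
By \eqref{eq:coef}, the pair $(\tilde x,\tilde u)$ differs from $(\E X(\zeta),\E U(\zeta))$ by $O(z/s)$. The function $U$ is the sum of a function with Lipschitz derivative and of multiples of the functions $(\cdot-z_i)_+$. Each of the latter deviates from a tangent at $z$ by at most $|\zeta-z|\one\{|\zeta-z|\geq d(z)\}$. As $\E\zeta=z$, it follows that
\[
|\tilde x-X(z)|^2+|\tilde u-U(z)|^2\leq C\big(z^2/s^2+\omega(z)\big).
\]
The multiplier $W$ vanishes for $z\leq z_*$. For $z>z_*$ we have $v_{s\zeta}=U(\zeta)$ except with probability at most $e^{-sz_*^2/2}$. Prop.~\ref{Prop:Structure}(ii) thus gives
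\[
W(z)\T(U(z)-\tilde u)\leq C\big(\omega(z)+e^{-sz_*^2/2}\big).
\]
We integrate these bounds with respect to $\mathrm dz/(\alpha z)$ and conclude by \eqref{eq:gap} and \eqref{eq:omega}.
\end{proof}

It remains to show that auxiliary variables circumvent the lower bound. We use the known principle that a close approximation of a contractive set is invariant \cite{BM}. We also need the following result \cite[Thm.~5]{BFMP}: for $R>d\geq2$, the convex hull of the points $(i,i^2,\dots,i^d)$, $i=1,\dots,R$, is an affine image of a polytope with at most
\begin{equation}\label{eq:cyclic}
2\big(2\lfloor\log_2(R-1)\rfloor+2\big)^{\lfloor d/2\rfloor}
\end{equation}
facets. We identify a parameter vector with its input, an $\R^m$-valued polynomial $V(z)$ of degree at most $s$ with $V(0)=0$.

\begin{proposition}\label{Prop:Lift}
Let $0<\varepsilon<1$. For all large $s$ there are sets $\cU^s$ that satisfy B0)--B3) for every $\delta>0$, are projections of polyhedra with $O(s^{1+\varepsilon})$ inequalities, and contain every $V$ with $V([0,1])\subset(1-3s^{-3})\,\cU$.
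\end{proposition}
\begin{proof}
Let $a_s(z):=1-(2-z)s^{-3}$ and $\cK_s:=\{V:V(z)\in a_s(z)\,\cU\ \forall z\in[0,1]\}$. We will construct a closed convex set with
\begin{equation}\label{eq:sandwich}
(1-s^{-16})\,\cK_s\subset\cU^s\subset\cK_s.
\end{equation}
This implies B0), B2), and the last assertion. It also implies B1), because $a_{s+1}-a_s\geq(s+1)^{-16}$.

We first check that \eqref{eq:sandwich} implies B3). Let $D:=-z\,\mathrm d/\mathrm dz$, $\lambda:=s^{-10}$, and $V\in\cK_s$. Markov's inequality for polynomials gives $|V'|\leq Cs^2$ and $|V''|\leq Cs^4$ on $[0,1]$. Hence
\[
\big((I+\lambda D)V\big)(z)=V((1-\lambda)z)+O(s^{-16}).
\]
For a small constant $\kappa_0>0$ and $z\leq\kappa_0s^{-2}$, the value $V((1-\lambda)z)$ lies in $\frac12\cU$. For larger $z$ it lies in $(a_s(z)-\kappa_0s^{-15})\,\cU$. For large $s$, the map $I+\lambda D$ therefore sends $\cK_s$ into $(1-s^{-16})\cK_s$, and hence $\cU^s$ into itself. The shift
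\[
e^{\alpha\delta D}=e^{-\alpha\delta/\lambda}\sum_{k\geq0}\frac{(\alpha\delta/\lambda)^k}{k!}(I+\lambda D)^k
\]
is a limit of convex combinations of its powers, so it preserves $\cU^s$ as well.

To construct $\cU^s$, substitute $z=(1-\cos\phi)/2$. The slacks $\psi_j(\phi):=a_s(z)-c_j\T V(z)$ are trigonometric polynomials of degree at most $s$. Divide $[0,\pi]$ into $\lceil s^{1+\varepsilon/2}\rceil$ equal intervals, and place $R:=s^{18}$ equally spaced points in each, including the endpoints. Fix an integer $d\geq36/\varepsilon$. On each interval, let $\hat\psi_j$ be the Taylor polynomial of $\psi_j$ of degree $d$ at the left endpoint. Define $\cU^s$ by requiring $\hat\psi_j\geq s^{-17}$ at the $R$ points, for every interval and every $j$.

If $V\in\cK_s$, Bernstein's inequality gives $|\psi_j^{(k)}|\leq Cs^k$. Thus $\psi_j(\phi)$ differs by $O(s^{-18})$ from the value of $\hat\psi_j$ at the nearest grid point of the same interval. For $V\in(1-s^{-16})\cK_s$ we have $\psi_j\geq s^{-16}/2$, so $V\in\cU^s$. For $V$ on the boundary of $\cK_s$ some $\psi_j$ has a zero, so $V\notin\cU^s$. Since $\cU^s$ is convex and contains $0$, this proves \eqref{eq:sandwich}.

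For one interval and one $j$, the $R$ conditions say that an affine function, whose coefficients are affine in $V$, is nonnegative at the points $(i,\dots,i^d)$. Pull this function back to the polytope provided by \eqref{eq:cyclic}. By Farkas' lemma, the conditions hold exactly if the pullback is a nonnegative combination of the facet slacks and the constant $1$. This is a system of linear equations in $V$ and $O((\log s)^{d/2})$ nonnegative auxiliary variables. In total, $O(s^{1+\varepsilon/2}(\log s)^{d/2})=O(s^{1+\varepsilon})$ inequalities suffice.
\end{proof}

\begin{proposition}\label{Prop:LiftRate}
The sets of Prop.~\ref{Prop:Lift} give $J_s-J_\infty=O(s^{-3+\varepsilon})$.
\end{proposition}
\begin{proof}
Let $h:=s^{-1+\varepsilon/3}$. As $h^3\geq3s^{-3}$ for large $s$, it suffices to find an admissible pair in the span of the basis with input in $(1-h^3)\,\cU$ and cost $J_\infty+O(h^3)$.

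We first smooth the minimizer. Extend $u^*$ by $u^*(0)$ to negative times, and extend $x^*$ by the dynamics. Convolve both with $h^{-1}\varphi(\cdot/h)$, where $\varphi$ is a smooth even probability density supported in $[-1,1]$, and multiply by $1-2h^3$. The result solves the dynamics. Since $\dot x^*$ is Lipschitz, its initial state is $x_0+O(h^2)$. By controllability, this error can be removed by adding a smooth solution that depends linearly on the error, has input supported in $[T_*+1,T_*+2]$, and vanishes after $T_*+2$. Call the sum $(x_h,u_h)$. By Prop.~\ref{Prop:Structure}(i), $u_h$ takes values in $(1-2h^3)\,\cU$ for small $h$.

The deviation of $(x_h,u_h)$ from $(x^*,u^*)$ is $O(h)$ within distance $h$ of a breakpoint and $O(h^2e^{-2\alpha t})$ elsewhere. By Prop.~\ref{Prop:Structure}(ii), the term $w\T(u^*-u_h)$ is $O(h^2)$ within distance $h$ of a breakpoint and $O(h^3)$ elsewhere, and it vanishes after $T_*$. All terms on the right of \eqref{eq:gap} are therefore $O(h^3)$. Moreover, for each fixed $k$, the derivative $x_h^{(k)}$ is $O(h^{-k})$ on $[0,T_*+2]$ and $O(e^{-2\alpha t})$ afterwards.

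We now pass to polynomials. By Brunovsk\'y's normal form \cite{Brunovsky}, there are $H\in\R^{m\times n}$ and a polynomial matrix $\Gamma$ of degree at most $n$ with the following property: every smooth $y$ generates a solution $(x,u)=\Gamma(\mathrm d/\mathrm dt)y$ of the dynamics, and every smooth solution is generated by $y=Hx$. Let $\chi$ be smooth, zero on $[0,1]$, and one on $[2,\infty)$, and put
\[
\Psi(z):=\chi(z/h)\,Hx_h(-\alpha^{-1}\log z).
\]
Then $\Psi^{(k)}=O(h^{-k})$ on $[0,1]$ for each fixed $k$. The solution generated by $\Psi(e^{-\alpha t})$ equals $(x_h,u_h)$ for $z\geq2h$, and both are $O(z^2)$ for $z\leq2h$.

By Jackson's theorem, $\Psi^{(n)}$ is approximated uniformly by a polynomial of degree at most $s-n$ with error $O(s^{-k}h^{-n-k})=O(s^{-k\varepsilon/3}h^{-n})$. This is $O(h^4)$ for a sufficiently large fixed $k$. Integrating the polynomial $n$ times from $0$ gives a polynomial $\tilde\Psi$ of degree at most $s$ with $\tilde\Psi(0)=0$ and
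\[
(z\,\mathrm d/\mathrm dz)^j(\tilde\Psi-\Psi)=O(h^4z),\qquad0\leq j\leq n.
\]
It generates a solution in the span of the basis with initial state $x_0+O(h^4)$. We remove this error by adding the solution of degree $n$ that \eqref{eq:Euler} provides for $s=k_0=n$, which is $O(h^4z)$.

The final pair differs from $(x_h,u_h)$ by $O(h^4z)$ for $z\geq2h$, and is itself $O(z^2+h^4z)$ for $z\leq2h$. For small $h$ its input thus lies in $(1-h^3)\,\cU$, and the terms in \eqref{eq:gap} remain $O(h^3)$.
\end{proof}

\section{Conclusion}
For input-constrained problems with a transversal exit from a saturated arc of length $T$, a shift-invariant polyhedron reaches a cost tolerance $\epsilon$ only if
\[
N+1\geq\min\big\{\theta T/\delta,\ (\gamma/\epsilon)^{2/3}\big\}.
\]
It therefore needs either a number of inequalities proportional to the number of sampling instants on the arc, or a number of order $\epsilon^{-2/3}$. No choice of basis changes this, and Bernstein constraints match the second alternative. With auxiliary variables, $O(\epsilon^{-a})$ inequalities suffice for every $a>1/3$. These statements concern the optimal cost of the planning problem with a time-invariant constraint set. They do not address the closed-loop cost, state constraints, or guarantees of recursive feasibility that do not rest on shift invariance.

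\end{document}
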